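# CASCADE: Optimal Efficient Chasing of Robust Losses in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization with switching costs for quasiconvex losses. This class contains the usual bounded robust losses, and it models convex body chasing with an unknown number $k$ of outliers. We assume no bound on the domain, no Lipschitz condition and no growth condition. We give a randomized polynomial-time algorithm, CASCADE. For every fixed $\ell\ge1$, its expected cost over $T$ rounds in $\mathbb R^d$ is $\tilde O(d^{\ell})\,k+\tilde O(\mathrm{poly}(d)\,T^{1/(\ell+1)})\,V_T$, where $V_T$ is the comparator's path-length. We prove that this trade-off is optimal among randomized algorithms that make polynomially many queries to the losses. Consequently, for $d^{\omega(1)}\le T\le\exp(d^{o(1)})$, the best competitive ratio of an efficient algorithm is $\exp\big((1\pm o(1))\sqrt{\ln T\ln d}\big)$. Under a standard complexity assumption, a ratio of $\mathrm{poly}(d,\log T)$ is also out of reach for explicitly given halfspaces.

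## 1 Introduction

A model trained on a data stream has to follow a drifting target, and every update has a price. Some observations are also wrong. A learner that receives a surprising observation must therefore decide whether to pay for moving or to dismiss the observation. We determine how well an efficient learner can make these decisions.

**Robust losses.** A convex loss lets one observation exert a strong pull on the learner, and convex M-estimators are provably suboptimal under contamination (Chen et al., 2021). The usual remedy is to pass the loss through an increasing function that levels off. The capped, Tukey and Welsch losses arise this way (see Barron, 2019). Such a loss is no longer convex, but its sublevel sets are: it is *quasiconvex*. The same holds for the 0–1 and ramp losses of a linear classifier.

**Smoothed online optimization.** In round $t$ the learner sees a loss $f_t$, picks $\theta_t\in\mathbb R^d$, and pays $f_t(\theta_t)+\|\theta_t-\theta_{t-1}\|$. Its competitive ratio compares the total with that of the best trajectory in hindsight. For convex losses this is the chasing problem that originates with Friedman and Linial (1993), and the ratio $O(d)$ is achievable (Sellke, 2020; Argue et al., 2021).

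**Smoothed online optimization with outliers.** Lin et al. (2020) asked which non-convex losses admit competitive algorithms. They gave a positive answer for losses that grow at least proportionally to the switching cost, a condition that bounded robust losses violate. The simplest uncovered case is *convex body chasing with outliers*, where $f_t(\theta)=\mathbf 1[\theta\notin K_t]$ for a convex set $K_t$. A comparator that ignores $k$ requests and has path-length $V_T$ pays $k+V_T$.

We know of two baselines for this problem. Minimizing $f_t(\theta)+2\|\theta\|$ in each round costs at most $k+2TV_T$. Running a metrical task system algorithm (Bubeck et al., 2021) on a fine grid gives ratio $\mathrm{poly}(d,\log T)$, but the grid has exponentially many points. Table 1 shows the position for efficient algorithms.

**Table 1.** Guarantees of efficient algorithms. The first row assumes $d^{\omega(1)}\le T\le\exp(d^{o(1)})$. The second fixes $\gamma\in(0,1)$ with $1/\gamma\notin\mathbb Z$ and assumes that $T$ exceeds a polynomial in $d$.

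| Quantity | Best known to us | This work |
|---|---|---|
| Competitive ratio | $O(T)$ | $\exp\big((1\pm o(1))\sqrt{\ln T\ln d}\big)$ |
| Coefficient of $k$ when that of $V_T$ is $T^\gamma$ | None | $\tilde\Theta(d^{\lfloor1/\gamma\rfloor})$ |

### 1.1 Main contributions

We address the following question.

> *Can an efficient algorithm chase robust losses with competitive ratio $\mathrm{poly}(d,\log T)$? If not, what is the best ratio it can achieve?*

The answer to the first part is no. We answer the second up to a factor $1+o(1)$ in the exponent.

1. **An efficient algorithm for all quasiconvex losses.** With $\ell$ levels, CASCADE multiplies the comparator's loss by $\tilde O(d^\ell)$ and its path-length by $\tilde O(\mathrm{poly}(d)\,T^{1/(\ell+1)})$ (Theorem 3.1). It does not need to know $k$ or $V_T$.
2. **A matching unconditional lower bound.** Consider a randomized algorithm with polynomially many queries. If its coefficient of $V_T$ is appreciably below $T^{1/\ell}$, then its coefficient of $k$ is $\tilde\Omega(d^\ell)$ (Theorem 3.3). This holds even if it may query future losses.
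3. **Hardness for explicit halfspaces.** Suppose that each request is a halfspace given by its coefficients. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $\mathrm{poly}(d)\,2^{o(\sqrt{\log T})}$ (Theorem 3.4).

**Related works.** The closest results are those of Sellke (2020) and Argue et al. (2021), which need convexity, and those of Lin et al. (2020) and Zhang et al. (2021), which need growth. Van Erven et al. (2021) study $k$ adversarial outliers for static regret without switching costs. Appendix A gives a fuller account and credits the techniques we use.

## 2 Preliminaries and notation

Throughout, $d,T\ge2$, the norm $\|\cdot\|$ is Euclidean, and $h^+=\max(h,0)$. The notation $\tilde O$ hides powers of $\log(dT)$.

**Definition 2.1 (Quasiconvex loss).** A quasiconvex loss is a function $f:\mathbb R^d\to[0,\infty]$, not identically $\infty$, whose sublevel sets $\{f\le v\}$ are all closed and convex.

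The losses $f_1,\dots,f_T$ are fixed in advance, and the learner knows $T$. For a trajectory $\mathbf u=(u_1,\dots,u_T)$ with $u_0=0$, let
$$
L_T(\mathbf u)=\sum_{t=1}^Tf_t(u_t),\qquad V_T(\mathbf u)=\sum_{t=1}^T\|u_t-u_{t-1}\|,\qquad \mathrm{cost}(\mathbf u)=L_T(\mathbf u)+V_T(\mathbf u).
$$

**Definition 2.2 (Competitiveness).** For $A,B\ge1$, an algorithm with actions $\boldsymbol\theta$ is *$(A,B)$-competitive* if
$$
\mathbb E\,\mathrm{cost}(\boldsymbol\theta)\le A\,L_T(\mathbf u)+B\,V_T(\mathbf u)+1
$$
for all losses and all $\mathbf u$. It has *ratio* $R$ if it is $(R,R)$-competitive.

**Access to the losses.** A *query* to $f_t$ consists of a point $z$ and a level $v$. The answer gives $f_t(z)$, together with the projection of $z$ onto $\{f_t\le v\}$ or a report that this set is empty. For robust losses of a linear model, the sublevel sets are slabs or halfspaces, so a projection takes $O(d)$ time. We measure running time in arithmetic operations.

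**Deep points.** A point $z$ is *deep* for a probability density if every closed halfspace containing $z$ has probability at least $1/4$. Deep points of log-concave densities can be found by sampling (Lemma E.1).

## 3 Chasing quasiconvex losses

Fix an integer $\ell\ge1$ and set
$$
n=\lceil240\,d\ln(dT)\rceil,\qquad m=\Big\lceil \frac{T^{1/(\ell+1)}}{n}\Big\rceil,\qquad q=mn,\qquad r_j=\frac{q^j}{\sqrt d}\quad(0\le j\le\ell).
$$
Thus $T^{1/(\ell+1)}\le q\le T^{1/(\ell+1)}+n$.

A *level-$j$ cut at $z$* is an affine function $h$ with $h(z)=1$ and $\|\nabla h\|\le1/r_j$. It represents the claim that the comparator lies near the halfspace $\{h\le0\}$, which is at distance at least $r_j$ from $z$. CASCADE builds cuts of each level from cuts of the level below.

The subroutines share a round counter $t$ and a loss level $v$. Everything halts once $\theta_T$ has been played.

**Algorithm 1: CASCADE$(\ell,\delta)$**

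1. **Initialize:** $t\gets1$ and $\Delta\gets\delta/(18\ell)$.
2. **Start a stage:** measure both losses and distances in units of $\Delta/q^{\ell+1}$, and set $v\gets1$.
3. **Call** $\mathrm{Cut}_\ell(0)$.
4. **Update:** if the call returns, set $\Delta\gets2\Delta$ and go to Step 2.

**Algorithm 2: Subroutines**

$\mathrm{Tick}(z)$:

1. Query the projection $\pi$ of $z$ onto $\{f_t\le v\}$.
2. If $\pi$ exists and $\|\pi-z\|\le r_0$, **play** $\theta_t=\pi$, set $(t,v)\gets(t+1,1)$, and go to Step 1.
3. Otherwise set $v\gets v+1$ and return $h(\theta)=1-\langle g,\theta-z\rangle/r_0$. Here $g=(\pi-z)/\|\pi-z\|$, or $g=0$ if the set is empty.

$\mathrm{Cut}_j(z)$:

1. If $j=0$, call $\mathrm{Tick}(z)$ $q$ times. If $j\ge1$, call $\mathrm{Run}_j(z)$ $m$ times.
2. Select one of these calls uniformly at random and return its output.

$\mathrm{Run}_j(z)$, with $\mathcal Q=z+[-r_j,r_j]^d$:

1. For $i=1,\dots,n$: find a deep point $z_i\in\mathcal Q$ for the density on $\mathcal Q$ proportional to $\exp(-\sum_{i'<i}h_{i'}^+)$, and set $h_i\gets\mathrm{Cut}_{j-1}(z_i)$.
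2. Find $\lambda\in[0,24/n]^n$ such that $\sum_i\lambda_ih_i\ge1$ on $\mathcal Q$.
3. Return $h=\sum_i\lambda_ih_i\big/\sum_i\lambda_ih_i(z)$.

Each deep point is computed with failure probability at most $q^{-\ell-1}/8$. Step 2 of Run can fail only after such a failure, and Run then returns $h\equiv1$.

### 3.1 Competitive analysis of CASCADE

**Theorem 3.1.** *Let $\ell\ge1$ and $\delta>0$, and put*
$$
A_\ell=288\,\ell\,n^\ell,\qquad B_\ell=864\,\ell\,24^\ell\,n\sqrt d\;q .
$$
*For all quasiconvex losses and every trajectory $\mathbf u$, CASCADE satisfies*
$$
\mathbb E\,\mathrm{cost}(\boldsymbol\theta)\le\Gamma+\delta,\qquad\text{where }\ \Gamma=A_\ell L_T(\mathbf u)+B_\ell V_T(\mathbf u).
$$
*It makes $O\big(2^{\ell}\max(T,n^{\ell+1})\log(2+\Gamma/\delta)\big)$ queries in expectation, with $\mathrm{poly}(d,\ell,\log T)$ operations per query.*

The algorithm receives no information about outliers, so the next bound holds for all choices of the clean rounds at once.

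**Corollary 3.2.** *Let $c_t:\mathbb R^d\to[0,\infty)$ be convex. Let $\rho$ be continuous and nondecreasing with $0\le\rho(x)\le\min(x,M)$. Run CASCADE on $f_t=\rho\circ c_t$. For every $\mathbf u$ and every $\mathcal S\subseteq[T]$ that omits at most $k$ rounds,*
$$
\mathbb E\,\mathrm{cost}(\boldsymbol\theta)\le A_\ell\Big(\sum_{t\in\mathcal S}c_t(u_t)+Mk\Big)+B_\ell V_T(\mathbf u)+\delta .
$$

Indeed, each $f_t$ is a quasiconvex loss, and the term in parentheses is at least $L_T(\mathbf u)$.

### 3.2 Lower bounds

Both lower bounds use only losses of the form $\mathbf 1[\theta\notin K_t]$. For these, $L_T(\mathbf u)$ is the number of outliers.

#### 3.2.1 Black-box losses

**Theorem 3.3.** *Consider a randomized $(A,B)$-competitive algorithm that makes at most $Q$ queries in expectation on every sequence of $\{0,1\}$-valued quasiconvex losses. It may query any loss at any time. Let $s=\lceil\log_2(2d(Q+T))\rceil$. Then, for every integer $\ell\ge1$,*
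$$
A\ge\frac18\Big(\frac d{4\ell s}\Big)^{\ell}\qquad\text{or}\qquad B\ge\frac{T^{1/\ell}}{16\,d^2(2s)^\ell}.
$$

#### 3.2.2 Explicit halfspaces

A halfspace can be described in full, so a query bound says nothing about this case. A computational barrier remains.

**Theorem 3.4.** *There is a constant $c>0$ with the following property. Suppose that a randomized polynomial-time algorithm has ratio $\mathrm{poly}(d)\,2^{c\sqrt{\log T}}$ on the losses $\mathbf 1[\langle x_t,\theta\rangle<y_t]$ with given rational $x_t,y_t$. Then every problem in NP has a randomized algorithm that runs in time $2^{O(\log^4\nu)}$ on inputs of size $\nu$.*

### 3.3 The optimal trade-off

Theorems 3.1 and 3.3 match in two senses. In both corollaries, bounds on queries and operations are in expectation and refer to $[0,1]$-valued losses.

**Corollary 3.5.** *Fix $c\ge2$ and $\gamma\in(0,1)$ with $1/\gamma\notin\mathbb Z$, and let $\ell=\lfloor1/\gamma\rfloor$. There is a constant $C$ such that the following hold for all $T\ge d^{C}$.*

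- *CASCADE is $\big(O((d\ln T)^\ell),\,T^\gamma\big)$-competitive with $O(T\log T)$ queries.*
- *Every $(A,T^\gamma)$-competitive algorithm with at most $T^c$ queries has $A=\Omega((d/\ln T)^\ell)$.*

The price of an outlier is therefore a staircase. Up to logarithms, it grows by a factor $d$ whenever $1/\gamma$ passes an integer.

**Corollary 3.6.** *Let $d\to\infty$ with $\ln T/\ln d\to\infty$ and $\ln T=d^{o(1)}$.*

- *CASCADE has ratio $\exp\big((1+o(1))\sqrt{\ln T\ln d}\big)$ with $T^{1+o(1)}$ queries and operations.*
- *Every randomized algorithm with $\exp(d^{o(1)})$ queries has ratio at least $\exp\big((1-o(1))\sqrt{\ln T\ln d}\big)$.*

**An overview of proof techniques.** A cut can be wrong because it rests on an outlier, or because the comparator moved while it was being built. We account for these two errors differently.

An outlier may cause an error of any size, so we give up on every cut that depends on one. A run combines $n=\tilde O(d)$ cuts, and so the rate of such cuts grows by a factor $n$ per level.

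Movement causes an error proportional to the distance moved. A run gives each of its $n$ cuts weight at most $24/n$, so this error grows by only a constant factor per level. This is why we use exponential weights: an ordinary cutting-plane certificate may put most of its weight on a few cuts. The repetitions in Cut make each call long enough to pay for travelling to its base point.

For the lower bounds, we place $\ell$ copies of a hitting set problem at $\ell$ separated time scales. The optimal cost is then governed by the $\ell$-th power of the density of the smallest hitting set. We hide a small hitting set from the algorithm.

## 4 Conclusion and future work

We determined what efficient algorithms must pay to chase quasiconvex losses, both as a trade-off between outliers and path-length and as a single competitive ratio. Three questions remain. The sharp exponent is proved only for $\ln T=d^{o(1)}$, and exponentially long horizons may behave differently. For explicit halfspaces, our hardness result lacks the factor $\sqrt{\ln d}$ in the exponent. Finally, our upper bound assumes an oblivious adversary, and we do not know whether a deterministic algorithm attains the same exponent.

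## Appendix A Related Work

**Chasing convex bodies and functions.** Bubeck et al. (2019) proved the first finite ratio in every dimension. Sellke (2020) and Argue et al. (2021) reduced it to $O(d)$, and Christianson (2026) gives a linear lower bound in every norm. The idea of turning the failure of a subroutine into a cutting plane appears in Bubeck et al. (2019). Their recursion is on the dimension and has no outliers. Ours is on the length scale and always works in the full space.

**Non-convex losses with switching costs.** Lin et al. (2020) and Zhang et al. (2021) obtain dimension-free ratios when the loss grows linearly away from its minimizer, or quadratically for squared switching costs. Goel et al. (2019) treat quasiconvex losses with quadratic growth, and He et al. (2026) study convex losses under that condition. These results do not cover bounded losses on $\mathbb R^d$.

**Sampling around outliers.** Fitting a small random sample that is likely to be clean is a classical technique (Fischler and Bolles, 1981; Kearns and Li, 1993). In the static setting it loses a factor of about $d$ (see also Berman and Karpinski, 2002). Our results show that, with drift, this factor must be paid once per time scale. Cutting through an approximate centroid found by sampling is due to Bertsimas and Vempala (2004). Paes Leme et al. (2022) use centroids of softly updated log-concave densities to tolerate corruption in contextual search.

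**Lower-bound techniques.** Arora et al. (1997) amplify gaps for linear systems by self-composition, which multiplies the number of variables at each step. Our composition reuses coordinates over time, so the dimension grows additively. Hiding a random set from an oracle algorithm is a standard argument; see Svitkina and Fleischer (2011).

## Appendix B Bounds on the Cost of CASCADE

Fix the losses and a trajectory $\mathbf u$ of finite cost. Sections B.1–B.3 concern one stage and use that stage's units.

In Sections B.1 and B.2 we analyze the *ideal* execution, in which any $z_i$ that fails to be deep is replaced by the exact centroid. The centroid is deep by fact (i) in Appendix E. A stage computes at most $q+\dots+q^\ell\le q^{\ell+1}$ deep points. Hence the real and ideal executions of a stage coincide with probability at least $7/8$.

### B.1 Construction of cuts

**Lemma B.1.** *In the ideal execution, Step 2 of Run always succeeds and takes $\mathrm{poly}(n,\log q)$ operations. Every output of $\mathrm{Cut}_j(z)$ is a level-$j$ cut at $z$. Every output $h$ of Run satisfies*
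$$
h^+\le\frac{24}n\sum_{i=1}^nh_i^+\quad\text{on }\mathbb R^d.\tag{1}
$$

*Proof.* The claim about cuts is clear for $j=0$. Let $j\ge1$, assume the claim for $j-1$, and consider $\mathrm{Run}_j(z)$. Define
$$
Z_i=\int_{\mathcal Q}\exp\Big(-\sum_{i'\le i}h_{i'}^+\Big),\qquad H=\frac1n\sum_{i=1}^nh_i^+ .
$$
Since $h_i(z_i)=1$, we have $h_i\ge1$ on a closed halfspace containing $z_i$. As $z_i$ is deep,
$$
Z_i/Z_{i-1}\le1-\tfrac14(1-e^{-1})\le e^{-1/6}.
$$
Thus $Z_n\le e^{-n/6}\,\mathrm{vol}(\mathcal Q)$.

Fix $y\in\mathcal Q$ and let $\varepsilon=1/(48\sqrt d\,q)$. The cube $y+\varepsilon(\mathcal Q-y)$ lies in $\mathcal Q$, contains $y$, and has diameter $2\varepsilon\sqrt d\,r_j=r_{j-1}/24$. Since $H$ is $(1/r_{j-1})$-Lipschitz,
$$
Z_n\ge\varepsilon^d\,\mathrm{vol}(\mathcal Q)\,e^{-n(H(y)+1/24)}.
$$
Lemma E.2 gives $d\ln(1/\varepsilon)\le n/24$. Comparing the two bounds on $Z_n$ yields $H(y)\ge\frac16-\frac1{24}-\frac1{24}=\frac1{12}$.

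By the minimax theorem,
$$
\max_{\lambda\in[0,24/n]^n}\ \min_{y\in\mathcal Q}\ \sum_i\lambda_ih_i(y)=\min_{y\in\mathcal Q}24H(y)\ge2 .
$$
The inner minimum on the left equals $\sum_i\lambda_ih_i(z)-r_j\|\sum_i\lambda_i\nabla h_i\|_1$. This is a concave function of $\lambda$, of absolute value $O(\sqrt d\,q)$ on the box. The ellipsoid method maximizes it to additive accuracy $1$ in $\mathrm{poly}(n,\log q)$ operations, which implements Step 2.

The output $h$ equals $1$ at $z$ and is nonnegative on $\mathcal Q$. Hence $\|\nabla h\|\le\|\nabla h\|_1\le1/r_j$, so $h$ is a level-$j$ cut. The normalizing constant in Step 3 is at least $1$, which gives (1). ∎

### B.2 Effect of outliers and drift

Consider a call $C$ to any subroutine, during which the round counter ranges over $[t,t']$. Put
$$
V(C)=\sum_{t<t''\le t'}\|u_{t''}-u_{t''-1}\| .
$$
For calls that return, we define being *spoiled* recursively.

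- A Tick is spoiled if its last queried set $\{f_{t'}\le v\}$ does not contain $u_{t'}$.
- A Run is spoiled if at least one of its $n$ calls to Cut is spoiled.
- A Cut is spoiled if the call it selects is spoiled.

Let $D(C)$ be the number of spoiled Ticks during $C$. Both $D$ and $V$ are additive over consecutive calls.

Let $X(C)=1$ if $C$ returns and is spoiled, and $X(C)=0$ otherwise. If $C$ returns $h$ and is not spoiled, let
$$
Y(C)=\min_{t\le t''\le t'}h^+(u_{t''}),
$$
and otherwise let $Y(C)=0$. For a call that never starts, all four quantities are zero.

**Lemma B.2.** *In the ideal execution, let $C$ be a call to $\mathrm{Cut}_j$. Conditionally on the history at its start,*
$$
\mathbb EX(C)\le\frac{n^j}{q^{j+1}}\,\mathbb ED(C),\qquad \mathbb EY(C)\le b_j\,\mathbb EV(C),\qquad\text{where } b_j=\frac{n\sqrt d}{q^j}\sum_{i=1}^j24^i .
$$

*Proof.* Let $j=0$. If all $q$ Ticks return, the selected one is spoiled with probability $D(C)/q$. Now consider an unspoiled Tick. The point $u_{t'}$ lies in the queried convex set, so the projection property gives
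$$
\langle g,u_{t'}-z\rangle\ge\|\pi-z\|>r_0 .
$$
Hence $h(u_{t'})<0$, and $Y(C)=0$.

Let $j\ge1$. Consider one run $P$ of $C$, with calls $C_1,\dots,C_n$ to $\mathrm{Cut}_{j-1}$. By definition, $X(P)\le\sum_iX(C_i)$.

Suppose that $P$ starts in round $t$ and returns unspoiled. Then every $C_i$ is unspoiled. The comparator stays within distance $V(P)$ of $u_t$ during $P$, so $h_i^+(u_t)\le Y(C_i)+V(P)/r_{j-1}$. By (1),
$$
Y(P)\le\frac{24}n\sum_{i=1}^nY(C_i)+\frac{24\,V(P)}{r_{j-1}} .
$$
This also holds when $P$ is spoiled or does not return, because its left side is then zero.

The call $C$ selects a run uniformly after all $m$ runs have returned. The values $X(C)$ and $Y(C)$ are at most the corresponding values of the selected run. With sums over the $q$ calls $C'$ to $\mathrm{Cut}_{j-1}$ inside $C$, we obtain
$$
\mathbb EX(C)\le\frac1m\sum_{C'}\mathbb EX(C'),\qquad \mathbb EY(C)\le\frac{24}q\sum_{C'}\mathbb EY(C')+\frac{24}{m\,r_{j-1}}\,\mathbb EV(C).
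$$
Apply the induction hypothesis to each $C'$, conditionally on the history at its start, and use additivity. The first claim follows from $1/m=n/q$. The second follows from $1/(m\,r_{j-1})=n\sqrt d/q^j$ and $b_j=24\,b_{j-1}/q+24\,n\sqrt d/q^j$. ∎

### B.3 Analysis of one stage

In the original units, define
$$
\Psi=n^\ell L_T(\mathbf u)+3\cdot24^\ell\,n\sqrt d\,q\,V_T(\mathbf u),
$$
so that $\Gamma=288\,\ell\,\Psi$.

**Lemma B.3.** *Conditionally on the past, a stage with parameter $\Delta$ returns with probability at most $\Psi/\Delta+1/8$.*

*Proof.* Let $L$ and $V$ be the comparator's total loss and path-length in the stage's units. Let $C$ be the call $\mathrm{Cut}_\ell(0)$ in the ideal execution.

Within the stage, each pair $(t,v)$ ends at most one Tick. That Tick is spoiled only if $1\le v<f_t(u_t)$. Hence $D(C)\le L$, and clearly $V(C)\le V$.

If $C$ returns $h$, then $h$ is a level-$\ell$ cut at $0$. So $h(u_t)\ge1-\|u_t\|/r_\ell\ge1-V/r_\ell$ for every $t$. Therefore
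$$
\mathbf 1[C\text{ returns}]\le X(C)+Y(C)+V/r_\ell .
$$
We have $b_\ell+1/r_\ell\le3\cdot24^\ell n\sqrt d/q^\ell$. By Lemma B.2, the ideal call returns with probability at most
$$
q^{-\ell-1}\big(n^\ell L+3\cdot24^\ell n\sqrt d\,q\,V\big)=\Psi/\Delta .
$$
The real execution differs from the ideal one with probability at most $1/8$. ∎

**Lemma B.4.** *In every execution, $\mathrm{cost}(\boldsymbol\theta)\le6\ell\sum\Delta$, where the sum is over the stages that start.*

*Proof.* Consider an auxiliary path that starts each stage at $0$. For every call to $\mathrm{Cut}_{j-1}(z_i)$ made by $\mathrm{Run}_j(z)$, it goes from $z$ to $z_i$ and comes back when the call returns. Whenever $\mathrm{Tick}(z)$ plays $\pi$, it goes from $z$ to $\pi$ and back. This path visits $\theta_1,\theta_2,\dots$ in order, so its length bounds the learner's movement.

A stage has at most $q^{\ell-j+1}$ calls to $\mathrm{Cut}_{j-1}$, and each adds length at most $2\sqrt d\,r_j=2q^j$. Over all $j$, this gives $2\ell q^{\ell+1}$. The visits to played points add at most $2r_0T\le2T$.

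A played point has loss at most $v$, which is one plus the number of Ticks that returned in that round and stage. So the loss incurred in the stage is at most $T+q^{\ell+1}$.

Since $T\le q^{\ell+1}$, the total is at most $(2\ell+4)q^{\ell+1}$ units, which is at most $6\ell\Delta$. ∎

### B.4 Proof of Theorem 3.1

Let $\Delta_i=2^i\delta/(18\ell)$, and let $i^*\ge0$ be the least index with $\Delta_{i^*}\ge8\Psi$. Then $\Delta_{i^*}\le\Delta_0+16\Psi$. By Lemma B.3, stage $i^*+a$ starts with probability at most $4^{-a}$. In particular, the algorithm halts almost surely. By Lemma B.4,
$$
\mathbb E\,\mathrm{cost}(\boldsymbol\theta)\le6\ell\,\Delta_{i^*}\Big(2+\sum_{a\ge1}2^{-a}\Big)\le18\ell(\Delta_0+16\Psi)=\delta+\Gamma .
$$

The expected number of stages is at most $i^*+2\le\log_2(1+\Gamma/\delta)+2$. Each query ends a round or a Tick. So a stage makes at most $T+q^{\ell+1}$ queries, and $q^{\ell+1}\le2^{\ell+1}\max(T,n^{\ell+1})$.

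Between consecutive queries there are $O(\ell)$ deep-point computations and executions of Step 2 of Run. Each takes $\mathrm{poly}(d,\ell,\log T)$ operations, by Lemma B.1 and by Lemma E.1 with $G=2nq$. ∎

## Appendix C Lower Bounds

### C.1 Hitting sets at separated time scales

Let $\mathcal E$ be a nonempty family of nonempty subsets of $\{0,\dots,p-1\}$, each of size at most $a$. A *hitting set* is a set that meets every member of $\mathcal E$. Let $\tau$ be the least size of a hitting set, and let $N$ be a positive multiple of $p$.

We define $N^\ell$ rounds, indexed in lexicographic order by $t=(t_1,\dots,t_\ell)\in\{0,\dots,N-1\}^\ell$. A *level-$j$ block* is the set of $N^{\ell-j}$ consecutive rounds that share $t_1,\dots,t_j$.

Write $\theta\in\mathbb R^{p\ell}$ as $(\theta^1,\dots,\theta^\ell)$ with $\theta^j\in\mathbb R^p$. In round $t$, put
$$
i_j=t_j\bmod p,\qquad w_0=pN^\ell,\qquad w_j=\theta^j_{i_j}\quad(1\le j\le\ell).
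$$
The loss is $\mathbf 1[\theta\notin K_t]$, where $K_t$ is the polyhedron
$$
\sum_{i\in e}\theta^j_i\ge\frac{2a}N\,w_{j-1}\quad(e\in\mathcal E,\ 1\le j\le\ell),\qquad w_\ell\le0.\tag{2}
$$
In the *split* version, each round is replaced by consecutive steps, one for each inequality in (2). Each step has unit loss for violating its inequality, and the learner may move between steps.

**Lemma C.1.** *The following hold in both versions.*

*(a) Every trajectory has cost at least $(\tau/p)^\ell N^\ell$.*

*(b) If there is a hitting set of size $s$, then some trajectory has loss $(s/p)^\ell N^\ell$ and path-length at most*
$$
4ap\sqrt s\,N^{\ell-1}\sum_{j=0}^{\ell-1}(2as/p)^j .
$$

*Proof.* (a) Let $\omega_j=pN^{\ell-j}$. We prove the following claim by downward induction on $j$: if $w_j\ge\omega_j$ throughout a level-$j$ block, then the cost incurred in that block is at least $(\tau N/p)^{\ell-j}$. The case $j=0$ is (a).

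For $j=\ell$, we have $w_\ell\ge p>0$. The last inequality of (2) is violated, so the cost is at least $1$.

Now take a level-$(j-1)$ block throughout which $w_{j-1}\ge\omega_{j-1}$. Divide it into $N/p$ windows, each made of $p$ consecutive level-$j$ blocks. A window has $\omega_j$ rounds, and $i_j$ takes each value on exactly one of its blocks. It suffices to show that each window costs at least $\tau(\tau N/p)^{\ell-j}$.

This quantity is at most $\omega_j$, so we may assume that the window costs less than $\omega_j$. Then the movement within the window is less than $\omega_j$, and some round in it has no violation. In that round, for each $e\in\mathcal E$,
$$
\sum_{i\in e}\theta_i^j\ge\frac{2a}N\,\omega_{j-1}=2a\,\omega_j
$$
at the moment this inequality is tested. So some $i\in e$ has $\theta^j_i\ge2\omega_j$ at that moment, and therefore $\theta^j_i\ge\omega_j$ throughout the window.

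The indices $i$ with this last property form a hitting set. Hence at least $\tau$ level-$j$ blocks of the window have $w_j\ge\omega_j$ throughout. The induction hypothesis gives the required cost.

(b) Let $W$ be the hitting set. Define $\theta^j=\frac{2a}Nw_{j-1}\mathbf 1_W$ successively for $j=1,\dots,\ell$. Then $w_j=(2a/N)^jw_0$ if $i_1,\dots,i_j\in W$, and $w_j=0$ otherwise. All inequalities of (2) hold except possibly the last. That one fails in exactly $(sN/p)^\ell$ rounds.

The vector $\theta^j$ is constant on each level-$(j-1)$ block. It is nonzero on $(sN/p)^{j-1}$ of these blocks, where its norm is $\sqrt s\,(2a/N)^jpN^\ell$. Its total movement is at most twice the product of these two numbers. Summing over $j$ gives the stated bound. ∎

### C.2 Proof of Theorem 3.3

Since $A,B\ge1$, the claim is trivial if $d\le4\ell s$ or $T^{1/\ell}<d$. Assume that neither holds.

Let $p=2\lfloor d/(2\ell)\rfloor$, so that $\max\{4s,\,d/(2\ell)\}\le p\le d/\ell$. Let $N$ be the largest multiple of $p$ with $N\le T^{1/\ell}$, so that $N\ge T^{1/\ell}/2$. We use the unsplit construction with $a=p/2$. Extra coordinates are unconstrained, and extra rounds have zero loss.

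**The instances.** In the *null* instance, $\mathcal E$ consists of all sets of size $p/2$. Here $\tau>p/2$, so by Lemma C.1(a) every trajectory costs at least $2^{-\ell}N^\ell$. Its polyhedra $K_t^0$ are nonempty: set $\theta^j_{i_j}=0$ for all $j$ and make all other coordinates large.

For a uniformly random set $W$ of size $s$, the *planted* instance keeps only those sets of size $p/2$ that meet $W$. Its polyhedra satisfy $K_t^W\supseteq K_t^0$. By Lemma C.1(b), it has a comparator with
$$
L_T=(s/p)^\ell N^\ell\ge1,\qquad V_T\le2\ell p^2s^\ell N^{\ell-1}\le\frac{4d^2s^\ell}{T^{1/\ell}}\,N^\ell.\tag{3}
$$

**Indistinguishability.** The answer to a query at $z$ is determined by the projection of $z$ onto $K_t$. Let $\pi$ be the projection of $z$ onto $K_t^0$. By the optimality conditions and Carathéodory's theorem, $z-\pi$ is a nonnegative combination of the outer normals of at most $d$ inequalities that are tight at $\pi$. If the planted instance keeps these inequalities, then $\pi$ is also the projection of $z$ onto $K_t^W$.

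A fixed set of size $p/2$ misses $W$ with probability at most $2^{-s}$. So a fixed query has different answers in the two instances with probability at most $d\,2^{-s}$.

Run the algorithm on both instances with the same random seed, and count each played point as one more query. The null execution is independent of $W$ and makes at most $Q+T$ queries in expectation. With probability at least $1-(Q+T)d\,2^{-s}\ge1/2$, all of these queries have the same answers in the planted instance. On this event the two executions play the same points and have the same cost.

**Conclusion.** Averaging the competitive guarantee over $W$ gives
$$
\tfrac12\,2^{-\ell}N^\ell\le A\,L_T+B\,V_T+1\le2A\,L_T+B\,V_T ,
$$
where $V_T$ stands for its upper bound in (3). One of the two terms on the right is at least $2^{-\ell}N^\ell/4$. If it is the first, then $A\ge\frac18(p/2s)^\ell\ge\frac18(d/4\ell s)^\ell$. If it is the second, then $B\ge T^{1/\ell}/(16d^2(2s)^\ell)$. ∎

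### C.3 Proof of Theorem 3.4

We use the following consequence of the PCP theorem (see Håstad, 2001). There are constants $0<\beta<\alpha<1$ for which it is NP-hard to distinguish two kinds of $p$-vertex graphs: those with a vertex cover of size at most $\beta p$, and those in which every vertex cover has size at least $\alpha p$.

Given such a graph, apply the split construction to its edge set with
$$
a=2,\qquad\ell=\lceil\log_2^2p\rceil,\qquad N=8\ell p^2\lceil4/\beta\rceil^\ell .
$$
The resulting instance consists of explicit halfspaces. It has $d=p\ell=2^{O(\sqrt\ell)}$ and $T=2^{O(\ell^2)}$, and its coefficients have $O(\ell^2)$ bits.

For a graph of the first kind, Lemma C.1(b) gives a trajectory with loss at most $\beta^\ell N^\ell$ and path-length at most $8p^2\ell\,4^\ell N^{\ell-1}\le\beta^\ell N^\ell$. For a graph of the second kind, Lemma C.1(a) shows that every trajectory costs at least $\alpha^\ell N^\ell$.

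If $c$ is small enough, then for all large $p$ the assumed ratio satisfies $R\le\frac17(\alpha/\beta)^\ell$. For the first kind, the algorithm's expected cost is then at most
$$
2R\beta^\ell N^\ell+1\le\tfrac37\alpha^\ell N^\ell .
$$
By Markov's inequality, its cost is at most $\frac67\alpha^\ell N^\ell$ with probability at least $1/2$. So running the algorithm and approximating its cost distinguishes the two kinds in time $2^{O(\ell^2)}=2^{O(\log^4p)}$. ∎

## Appendix D Proofs of the Optimal Trade-offs

Take $\delta=1$. For $[0,1]$-valued losses, the comparator $\mathbf u=0$ has $\Gamma\le A_\ell T$. We use this value in the query bound of Theorem 3.1.

### D.1 Proof of Corollary 3.5

We have $1/(\ell+1)<\gamma<1/\ell$ and $2\le d\le T^{1/C}$. Theorem 3.1 gives
$$
A_\ell=O((d\ln T)^\ell),\qquad B_\ell=O\big(d^{5/2}\,T^{1/(\ell+1)}\ln^2T\big).
$$
For large $C$, we have $B_\ell\le T^\gamma$ and $n^{\ell+1}\le T$. This proves the first claim.

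In Theorem 3.3 we have $s=O(\ln T)$. For large $C$, the bound in the second alternative exceeds $T^\gamma$. So the first alternative holds, which proves the second claim. ∎

### D.2 Proof of Corollary 3.6

Let $\ell=\lceil\sqrt{\ln T/\ln d}\,\rceil$. Then $\ell\to\infty$, $\ell=d^{o(1)}$ and $n=d^{1+o(1)}$. Moreover, both $T^{1/\ell}$ and $T^{1/(\ell+1)}$ are $d^{(1\pm o(1))\ell}$.

Hence $A_\ell$ and $B_\ell$ are at most $d^{(1+o(1))\ell}$. Since $2^\ell$, $n^{\ell+1}$ and $\mathrm{poly}(d,\ell,\log T)$ are all $T^{o(1)}$, the total work is $T^{1+o(1)}$.

In Theorem 3.3 we have $s=d^{o(1)}$. With $A=B=R$, either alternative gives $R\ge d^{(1-o(1))\ell}$. Both claims now follow from $\ell\ln d=(1+o(1))\sqrt{\ln T\ln d}$. ∎

## Appendix E Useful bounds

We use four known facts about log-concave distributions. Facts (i)–(iii) are in Lovász and Vempala (2007, Section 5). Fact (iv) follows from Lovász and Vempala (2006).

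- (i) Every closed halfspace containing the centroid has probability at least $1/e$.
- (ii) A log-concave density on $\mathbb R$ with variance $1$ is bounded by $1$.
- (iii) A log-concave random vector $\xi$ satisfies $\Pr\big[\|\xi\|>x\sqrt{\mathbb E\|\xi\|^2}\big]\le e^{1-x}$ for $x>1$.
- (iv) Let $F$ be convex on a cube, with Lipschitz constant times side length at most $G$, where $G\ge2$. The density proportional to $e^{-F}$ can be sampled within total variation distance $\eta$ using $\mathrm{poly}(d,\log G,\log(1/\eta))$ operations and evaluations of $F$.

**Lemma E.1.** *In the setting of (iv), one can compute a point of the cube that is deep with probability at least $1-\eta$, using $\mathrm{poly}(d,\log G,\log(1/\eta))$ operations and evaluations of $F$.*

*Proof.* Let $z$ be the mean of $J=\lceil100\,d\,(1+\ln(2/\eta))^2\rceil$ independent exact samples. Work in coordinates in which the density has mean zero and identity covariance. The vector $z$ is log-concave and $\mathbb E\|z\|^2=d/J$. By (iii), $\|z\|\le1/10$ with probability at least $1-\eta/2$.

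On this event, (i) and (ii) show that every closed halfspace containing $z$ has probability at least $1/e-1/10>1/4$. Replacing the exact samples by samples of accuracy $\eta/(2J)$ from (iv) adds at most $\eta/2$ to the failure probability. ∎

**Lemma E.2.** *The parameters of Section 3 satisfy $24\,d\ln(48\sqrt d\,q)\le n$.*

*Proof.* Let $x=dT\ge4$. Then $q\le T+n\le241x^2$, so $48\sqrt d\,q\le11568\,x^3\le x^{10}$. Hence $24\,d\ln(48\sqrt d\,q)\le240\,d\ln x\le n$. ∎
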